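# k-TREE INEQUALITIES FOR THE b-CLIQUE POLYTOPE AND THE EXTREME RAYS OF THE METRIC CONE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A tree on $b+1$ nodes gives rise to the well-known tree inequality for the $b$-clique polytope $CP_b^n$. We ask which facets arise from a $k$-tree $G$ on $b+k$ nodes, where $b\ge 2$. For $k\ge 2$, the direct analogue of the tree inequality is valid but never facet-defining. We therefore give each edge a weight that depends on the colours of its endpoints in the $(k+1)$-colouring of $G$, and we determine all valid and all facet-defining weightings for every $n\ge b+k$. If no node of $G$ is adjacent to all others, these are exactly the semimetrics on the colours and the extreme rays of the metric cone, respectively.

As a consequence, every extreme semimetric yields a facet of the Boolean quadric polytope. We also show that, for each fixed $b\ge4$, every pointed rational polyhedral cone is linearly isomorphic to the normal cone of a face of some $CP_b^n$.

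*Key words and phrases.* clique polytope, Boolean quadric polytope, tree inequality, $k$-tree, metric cone, universality.

## 1. Introduction

Let $K_n=(V,E)$ be a complete graph with weights on its nodes and edges. The edge-weighted clique problem asks for a heaviest complete subgraph on at most $b$ nodes. The node and edge incidence vectors $(x,y)$ of these subgraphs are the vertices of the *$b$-clique polytope* $CP_b^n$.

Two basic classes of facets of $CP_b^n$ are the star and the tree inequalities of Johnson *et al.* [1993] and Park *et al.* [1996]. Hunting, Faigle and Kern [1998] use both in their Lagrangian approach to the problem. To analyse a tree on $b+1$ nodes, they pick a node that the solution misses and grow the tree from it (see their Proposition 4.1). Among $b+k$ nodes, a solution misses at least $k$, and the graphs grown from $k$ roots in the same manner are the $k$-trees. This suggests the question of the present paper: *which facets of $CP_b^n$ does a $k$-tree on $b+k$ nodes define?*

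It turns out that a $k$-tree defines a whole family of facets. It has an essentially unique colouring with $k+1$ colours, and any two colours $p,q$ induce a tree. We write down the tree inequality of each of these trees, although it is usually not valid, and add the inequalities with multipliers $\mu_{pq}$. If every colour occurs at least twice, the sum is valid exactly when $\mu$ is a semimetric, and it defines a facet exactly when $\mu$ spans an extreme ray of the metric cone. A similar criterion holds for arbitrary $k$-trees, and the star and tree inequalities are special cases.

Further facets of $CP_b^n$ were found by Mehrotra [1997], Macambira and de Souza [2000], Sørensen [2004] and Djeumou Fomeni [2015]. The closest work is that of Sørensen, who generalizes the tree inequalities and introduces classes associated with multistars. Our simplest inequalities, those of cut metrics, may overlap with such classes. To our knowledge, neither the general class nor its connection with extreme semimetrics has been noticed before. For $n=b+1$, the tree inequalities express the bound of Hunter [1976] on the probability of a union. Extensions of that bound to chordal graphs (*e.g.*, Bukszár and Prékopa [2001]) use products of three or more variables, whereas our inequalities stay in the space of $(x,y)$. Dukes and Garaschuk [2016] describe a different link between cliques and metrics, which rests on the perimeter inequalities.

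Section 2 collects what we need about trees and $k$-trees. Section 3 contains the characterization of the facets and transfers the metric ones to the Boolean quadric polytope. In Section 4 we use $k$-trees to show that, already for $b=4$, the polytopes $CP_b^n$ have all pointed rational cones among their normal cones, up to linear isomorphism. Section 5 treats separation when the colour classes are given.

## 2. Tree inequalities and k-trees

We assume $b\ge2$ throughout, so that $CP_b^n\subseteq\mathbb R^{n(n+1)/2}$ is full-dimensional. A set $C\subseteq V$ is *feasible* if $|C|\le b$. For an affine function $f(x,y)$, we write $f(C)$ for its value at the incidence vector of $C$.

The *normal cone* $N(F)$ of a nonempty face $F$ consists of the affine functions that are nonnegative on $CP_b^n$ and vanish on $F$. Its dimension is the codimension of $F$. Its faces are the cones $N(F')$ with $F'\supseteq F$, and its extreme rays correspond to the facets containing $F$.

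For a tree $T$ in $K_n$ with node degrees $\delta_i(T)$, put
$$s_T(x,y)=\sum_{i\in V(T)}(\delta_i(T)-1)x_i-\sum_{e\in E(T)}y_e .$$
The number of components of a forest is its number of nodes minus its number of edges. Hence
$$s_T(C)=(\text{number of components of }T-C)-1\qquad\text{for all }C\subseteq V. \tag{1}$$

The following is Proposition 2.4 of Hunting *et al.* [1998], where it is credited to Johnson *et al.* [1993] and Park *et al.* [1996].

**Proposition 2.1.** *Let $3\le b\le n-1$.*

(i) *The* **star inequality** *$\sum_{e\ni i}y_e\le(b-1)x_i$ defines a facet of $CP_b^n$.*

(ii) *For a tree $T$ on $b+1$ nodes, the* **tree inequality** *$s_T\ge0$ is valid. It fails to define a facet precisely when $T$ is a star and $n>b+1$.* ◇

Let $k\ge1$. A *$k$-tree* is a graph obtained from $K_k$ by repeatedly adding a new node and joining it to $k$ pairwise adjacent old nodes. A node is *simplicial* if its neighbours are pairwise adjacent. We use three standard facts (*cf.* Rose [1974]).

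- In a $k$-tree on at least $k+1$ nodes, every $K_k$ lies in a $K_{k+1}$.
- Deleting a simplicial node from a $k$-tree on at least $k+1$ nodes leaves a $k$-tree.
- A $k$-tree on at least $k+2$ nodes has at least two simplicial nodes.

From now on, $G$ is a $k$-tree on a set $W\subseteq V$ of $b+k$ nodes. Colour its first $k+1$ nodes with distinct colours from a set $I$ of size $k+1$. Give each later node the one colour that is missing among its earlier neighbours. Let $W_p$, $p\in I$, be the colour classes. A new node has exactly one earlier neighbour of each other colour. So $W_p\cup W_q$ induces a tree $T_{pq}$ for all $p\ne q$, and these trees partition $E(G)$. We abbreviate $s_{T_{pq}}$ to $s_{pq}$.

A colour $r$ is *repeated* if $|W_r|\ge2$. The set $R$ of repeated colours is nonempty because $b\ge2$. A node is alone in its colour class if and only if it is adjacent to all other nodes of $G$.

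**Lemma 2.1.**

(i) *If $U\subseteq W$ induces a $k$-tree, then $W\setminus U$ is feasible and $s_{pq}(W\setminus U)=0$ for all $p\neq q$.*

(ii) *For distinct nonadjacent nodes $u,v$ of $G$, there is a set $U\subseteq W\setminus\{u,v\}$ such that $U$, $U+u$, $U+v$ and $U+u+v$ all induce $k$-trees.*

(iii) *For every $r\in R$, there are two nodes of colour $r$ that have $k$ pairwise adjacent common neighbours.*

*Proof.* (i) Feasibility follows from $|U|\ge k$. If $|U|>k$, the colouring of $G$ restricts to the colouring of $G[U]$, so any two colours induce a tree in $G[U]$. If $|U|=k$, any two colours induce a node or an edge. Now apply (1).

(ii) Let $H$ be a minimal induced $k$-tree in $G$ that contains $u$ and $v$. Since $H$ is not complete, it has at least $k+2$ nodes, and hence two simplicial ones. By minimality, these are $u$ and $v$. Take $U=V(H)\setminus\{u,v\}$.

(iii) Some node $v$ of colour $r$ is not among the first $k+1$ nodes. Its earlier neighbours form a $K_k$, which an earlier node $u$ extends to a $K_{k+1}$. The node $u$ also has colour $r$. □

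## 3. New facets from k-trees

For real numbers $\mu_{pq}$, indexed by the unordered pairs of distinct colours, we consider the **$k$-tree inequality**
$$s_\mu(x,y):=\sum_{\{p,q\}\subseteq I}\mu_{pq}\,s_{pq}(x,y)\ \ge\ 0. \tag{2}$$
Written out, it reads
$$\sum_{\{p,q\}}\mu_{pq}\sum_{e\in E(T_{pq})}y_e\ \le\ \sum_{p\in I}\sum_{i\in W_p}\Big(\sum_{q\ne p}\mu_{pq}(\delta_i(T_{pq})-1)\Big)x_i .$$
By *edge coefficients* we mean the coefficients of the $y_e$ in this form. The choice $\mu\equiv1$ gives the direct analogue of the tree inequality:
$$\sum_{e\in E(G)}y_e\ \le\ \sum_{i\in W}(\delta_i(G)-k)\,x_i . \tag{3}$$

Let $M(I,R)$ be the cone of all $\mu$ satisfying
$$\mu_{rp}\ge0\qquad (r\in R,\ p\in I\setminus\{r\}), \tag{4}$$
$$\mu_{pq}\le\mu_{rp}+\mu_{rq}\qquad (r\in R,\ p,q\in I\setminus\{r\},\ p\ne q). \tag{5}$$
This cone is pointed because $R\neq\emptyset$, and $\mu\equiv1$ lies in its interior. For $R=I$ it is the *metric cone* $MET_{k+1}$ of all semimetrics on $k+1$ points.

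The validity of (2) does not require the trees to come from a $k$-tree. We will use this in Section 5.

**Lemma 3.1.** *Let $(W_p)_{p\in I}$ be any partition of a set $W$ of $b+k$ nodes into $k+1$ nonempty classes, and let $R=\{r: |W_r|\ge2\}$. For each pair $p\neq q$, let $T_{pq}$ be any spanning tree of the complete bipartite graph between $W_p$ and $W_q$. Then (2) is valid for $CP_b^n$ whenever $\mu\in M(I,R)$.*

*Proof.* Let $C$ be feasible and $U=W\setminus C$, so that $|U|\ge k$. Let $O$ be the set of colours that do not occur in $U$. For $p\notin O$, put $e_p=|U\cap W_p|-1\ge 0$. Then
$$\sum_{p\notin O}e_p=|U|-(k+1-|O|)\ \ge\ |O|-1. \tag{6}$$

By (1), we have $s_{pq}(C)=-1$ if $p,q\in O$, and $s_{pq}(C)=e_p$ if $p\notin O$, $q\in O$. If $p,q\notin O$, then $\mu_{pq}s_{pq}(C)\ge0$. Indeed, both factors are nonnegative when $p$ or $q$ is repeated, and $s_{pq}(C)=0$ otherwise. With $m_p=\sum_{q\in O}\mu_{pq}$, we obtain
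$$s_\mu(C)\ \ge\ \sum_{p\notin O}e_pm_p-\sum_{\{q,q'\}\subseteq O}\mu_{qq'} .$$

A colour $p$ with $e_p>0$ is repeated, and so $m_p\ge0$. This settles the case $|O|\le1$. If $|O|\geq 2$, such colours exist by (6). Let $r$ be one of them with smallest $m_r$. Then (6) and (5) give
$$\sum_{p\notin O}e_pm_p\ \ge\ (|O|-1)m_r=\sum_{\{q,q'\}\subseteq O}(\mu_{rq}+\mu_{rq'})\ \ge\sum_{\{q,q'\}\subseteq O}\mu_{qq'} .$$
□

We now return to the $k$-tree $G$.

**Lemma 3.2.** *Inequality (2) is valid for $CP_b^n$ if and only if $\mu\in M(I,R)$.*

*Proof.* Sufficiency is Lemma 3.1. For necessity, let $r\in R$, and take $u,v\in W_r$ and a set $Q$ of $k$ common neighbours as in Lemma 2.1(iii). The set $Q$ contains one node of every colour other than $r$.

Remove the node of colour $p$ from $Q+u+v$. The remaining set $U$ has $k+1$ nodes, and (1) gives $s_\mu(W\setminus U)=\mu_{rp}$. If the node of colour $q$ is removed as well, the remaining set $U$ has $k$ nodes and $s_\mu(W\setminus U)=\mu_{rp}+\mu_{rq}-\mu_{pq}$. In both cases $W\setminus U$ is feasible, so validity implies (4) and (5). □

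The next lemma shows that the form of (2) is forced by $G$.

**Lemma 3.3.** *Assume $W=V$. Let $f$ be an affine function with $f(V\setminus U)=0$ for every set $U$ that induces a $k$-tree in $G$. Then $f=s_\mu$ for a unique $\mu$.*

*Proof.* Substituting $x_i=1-z_i$ and $y_{\{i,j\}}=x_ix_j$, we identify $f$ with a polynomial
$$f_0+\sum_i f_iz_i+\sum_{\{i,j\}}f_{ij}z_iz_j ,$$
where $z$ stands for the incidence vector of $U$. In these variables,
$$s_{pq}=-1+\sum_{i\in W_p\cup W_q}z_i-\sum_{\{i,j\}\in E(T_{pq})}z_iz_j .$$
If $u$ and $v$ are nonadjacent, the alternating sum of $f$ over the four sets of Lemma 2.1(ii) equals $f_{uv}$. Hence $f_{uv}=0$.

Let $K$ consist of the first $k+1$ nodes of $G$. Each tree $T_{pq}$ contains exactly one edge of $G[K]$, and these edges are distinct. So there is exactly one $\mu$ for which $g=f-s_\mu$ has no quadratic terms within $K$. By Lemma 2.1(i), $g$ satisfies the same hypothesis as $f$. We show that $g=0$.

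On the subsets of $K$, the polynomial $g$ is affine in $z$. It vanishes at $U=K$ and at $U=K-i$ for all $i\in K$. Thus $g_i=0$ for $i\in K$, and $g_0=0$.

Now let $v$ be a later node, with set $Q$ of earlier neighbours, and suppose that all coefficients involving only earlier nodes vanish. On the subsets of $Q+v$ we then have
$$g=z_v\Big(g_v+\sum_{u\in Q}g_{uv}z_u\Big).$$
The sets $Q+v$ and $Q+v-u$, $u\in Q$, induce $k$-trees. Therefore $g_{uv}=0$ for $u\in Q$, and $g_v=0$. All other earlier nodes $u$ are nonadjacent to $v$, so $g_{uv}=0$ for them too. The claim follows by induction. □

**Theorem 3.1.** *Let $G$ be a $k$-tree on all $n=b+k$ nodes, and let $F_G$ be the face of $CP_b^n$ defined by (3). Then $\mu\mapsto s_\mu$ is a linear isomorphism from $M(I,R)$ onto $N(F_G)$. In particular, $F_G$ has codimension $\binom{k+1}2$, and the facets containing $F_G$ are given exactly by the inequalities (2) for which $\mu$ spans an extreme ray of $M(I,R)$.*

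*Proof.* Let $\mu\in M(I,R)$. The all-one vector $\mathbf 1$ is an interior point, so $\mathbf 1-\varepsilon\mu\in M(I,R)$ for small $\varepsilon>0$. Both terms on the right of $s_{\mathbf 1}=\varepsilon s_\mu+s_{\mathbf 1-\varepsilon\mu}$ are thus nonnegative on $CP_b^n$. Hence $s_\mu\in N(F_G)$.

Conversely, by Lemma 2.1(i), every $f\in N(F_G)$ satisfies the hypothesis of Lemma 3.3. So $f=s_\mu$ for a unique $\mu$, and $\mu\in M(I,R)$ by Lemma 3.2. □

3.1. **Lifting.** The case $n>b+k$ can be reduced to Theorem 3.1 by enlarging $k$.

**Theorem 3.2.** *Let $G$ be a $k$-tree on $b+k\le n$ nodes. Inequality (2) defines a facet of $CP_b^n$ if and only if both of the following hold:*

(i) *$\mu$ spans an extreme ray of $M(I,R)$;*

(ii) *$n=b+k$, or for every $p\in I\setminus R$ there is an $r\in R$ with $\mu_{rp}=0$.*

*Proof.* Condition (i) is necessary by Lemma 3.2, since $\mu\mapsto s_\mu$ is injective. In view of Theorem 3.1, we may therefore assume (i) and $n>b+k$.

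Join every node of $V\setminus W$ to all other nodes of $V$. This turns $G$ into an $(n-b)$-tree on $V$, in which each new node has a colour of its own. Let $X$ be the set of new colours, and let $\mu'$ be the extension of $\mu$ by zeros. Then $s_{\mu'}=s_\mu$, and $\mu'$ lies in $M'=M(I\cup X,R)$ by Lemma 3.2. By Theorem 3.1, inequality (2) defines a facet if and only if $\mu'$ is extreme in $M'$.

Suppose that some $p\in I\setminus R$ has $\mu_{rp}>0$ for all $r\in R$, and let $t\in X$. The coordinate $\{t,p\}$ occurs only in the constraints $\mu'_{tp}\le\mu'_{rt}+\mu'_{rp}$, and all of them are strict. This coordinate can be perturbed in both directions, so $\mu'$ is not extreme.

Suppose now that (ii) holds, and let $\mu'=\nu+\nu'$ with $\nu,\nu'\in M'$. Every constraint that is tight at $\mu'$ is tight at $\nu$. For $r\in R$ and distinct $t,t'\in X$, this gives $\nu_{rt}=0$ and $\nu_{tt'}=\nu_{rt}+\nu_{rt'}=0$. For $p\in I\setminus R$, choose $r\in R$ with $\mu_{rp}=0$. Then $\nu_{rp}=0$ and $\nu_{tp}=\nu_{rt}+\nu_{rp}=0$. So $\nu$, and likewise $\nu'$, is the extension by zeros of an element of $M(I,R)$. By (i), both are multiples of $\mu'$. □

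In particular, (3) never defines a facet when $k\ge2$. Condition (ii) is void when $R=I$, which gives

**Corollary 3.1.** *Let $G$ be a $k$-tree on $b+k\le n$ nodes in which no node is adjacent to all others. Then (2) is valid for $CP_b^n$ if and only if $\mu$ is a semimetric. It defines a facet if and only if $\mu$ spans an extreme ray of $MET_{k+1}$.* ◇

**Remark 3.1.** *For $k=1$, condition (ii) of Theorem 3.2 is the exception for stars in Proposition 2.1(ii). The star inequality of a node $i$ is also of the form (2): take $k=n-b$, a $k$-tree with a colour class $W_p=\{i\}$, and $\mu$ equal to $1$ on the pairs containing $p$ and to $0$ elsewhere.*

**Remark 3.2.** *In Corollary 3.1 with $k\ge2$, each tree $T_{pq}$ has at most $b$ nodes. By (1), none of the individual inequalities $s_{pq}\ge0$ is then valid.*

3.2. **Examples.** Join two of the nodes $1,\dots,b+k$ whenever they differ by at most $k$. This is a $k$-tree whose colour classes are the residue classes modulo $k+1$. All colours are repeated if $b\ge k+2$.

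For $k=2$ and $b=4$, the three trees are the paths $(1,2,4,5)$, $(1,3,4,6)$ and $(2,3,5,6)$. The extreme rays of $MET_3$ are the three cut metrics, so any two of the paths combine to a facet of $CP_4^n$, $n\ge6$. The first two give
$$y_{12}+y_{24}+y_{45}+y_{13}+y_{34}+y_{46}\ \le\ x_2+x_3+2x_4 .$$

From five colours on, there are extreme semimetrics other than cut metrics. The proof below uses the argument of Avis [1980] to produce many of them.

**Corollary 3.2.** *For $b\ge6$ and $n\ge2b-2$, a single $(b-2)$-tree is the set of edges with nonzero coefficient in at least $2^{\lfloor (b-6)^2/4\rfloor}$ facets of $CP_b^n$, each with nonzero edge coefficients in $\{1,2,3\}$.*

*Proof.* Take the above $k$-tree with $k=b-2$, and split its $b-1$ colours into sets $A\supseteq\{p_1,p_2\}$ and $B\supseteq\{q_1,q_2,q_3\}$. Let $H$ be a bipartite graph between $A$ and $B$ in which each of these five colours is adjacent to the entire opposite side. A balanced split of the other $b-6$ colours allows $2^{\lfloor (b-6)^2/4\rfloor}$ such graphs. The path metric $\mu$ of $H$ takes values in $\{1,2,3\}$ and determines $H$. It remains to show that $\mu$ is extreme.

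Let $\nu$ be a semimetric for which every triangle inequality that is tight at $\mu$ is tight. For a 4-cycle $(p,q,p',q')$ of $H$, we have
$$\nu_{pq}+\nu_{qp'}=\nu_{pq'}+\nu_{q'p'}\qquad\text{and}\qquad \nu_{qp}+\nu_{pq'}=\nu_{qp'}+\nu_{p'q'} .$$
Adding these shows that opposite edges have equal length. Hence the six edges $\{p_i,q_j\}$ have a common length. Every edge of $H$ is opposite to one of them in some 4-cycle, so it has the same length. Since $\nu$ is additive along shortest paths of $H$, it is a multiple of $\mu$. □

3.3. **Relationship with the Boolean quadric polytope.** The facets of Corollary 3.1 are not valid for the Boolean quadric polytope $QP^n=CP_n^n$, because $s_\mu(W)=-\sum\mu_{pq}<0$. We repair this by adding a multiple of a clique inequality. The idea of such combinations is not new. Boros and Hammer [1993] and Macambira and de Souza [2000] use it for trees, and Boros and Lee [2021] use a similar penalty term.

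Following Hunting *et al.* [1998], we call a facet-defining inequality $s\ge0$ of $CP_b^n$ *$b$-strong* if the node incidence vectors of the sets $C$ with $s(C)=0$ and $|C|\le b-1$ affinely span $\mathbb R^n$.

Let $X$ be a set of $b+1$ additional nodes. On the complete graph with node set $V\cup X$, put
$$h(x,y)=\sum_e y_e-(b-1)\sum_i x_i+\binom b2 ,$$
so that $h(S)=(|S|-b)(|S|-b+1)/2\ge0$ for all $S\subseteq V\cup X$.

**Theorem 3.3.** *Let $s\ge0$ be a $b$-strong facet-defining inequality of $CP_b^n$ that is not valid for $QP^n$, and let*
$$\kappa=\max\{-s(C)/h(C)\ :\ C\subseteq V,\ |C|>b\}.$$
*Then $s+\kappa h\ge0$ defines a facet of $QP^{n+b+1}$.*

*Proof.* Note that $\kappa>0$. Let $C\subseteq V$ and $Y\subseteq X$. If $|C|\le b$, both $s$ and $h$ are nonnegative at $C\cup Y$. If $|C|>b$, then $\kappa h(C\cup Y)\ge\kappa h(C)\ge-s(C)$. So the inequality is valid.

Call $C\subseteq V$ *tight* if it is feasible and $s(C)=0$. Let $\mathcal Z$ consist of the sets $C\cup Y$ of size $b-1$ or $b$ with $C$ tight. Both $s$ and $h$ vanish on $\mathcal Z$. We claim that every affine function $g$ vanishing on $\mathcal Z$ is a linear combination of them.

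Since $s$ is $b$-strong, some tight set $C_1$ has at most $b-2$ nodes. Put $\alpha=b-1-|C_1|$, so that $1\le\alpha\le|X|-2$. The function $Y\mapsto g(C_1\cup Y)$ vanishes whenever $|Y|\in\{\alpha,\alpha+1\}$. For such $\alpha$, the clique inequality $(|Y|-\alpha)(|Y|-\alpha-1)\ge0$ defines a facet of $QP^{|X|}$ (Padberg [1989]). Hence all edges within $X$ have the same coefficient in $g$. After subtracting a multiple of $h$, we may assume that
$$g(C\cup Y)=g(C)+\sum_{j\in Y}\lambda_j(C),$$
where each $\lambda_j$ is affine in the node incidence vector of $C$.

Let $C$ be tight with $|C|\le b-1$, and choose $Y\subseteq X-j$ with $|C\cup Y|=b-1$. Comparing $C\cup Y$ with $C\cup Y+j$ gives $\lambda_j(C)=0$. As $s$ is $b$-strong, $\lambda_j$ vanishes identically. Thus $g$ involves only variables of $K_n$ and vanishes on all tight sets, so it is a multiple of $s$. This proves the claim.

Finally, $s+\kappa h$ also vanishes at a set $C^*$ attaining the maximum in the definition of $\kappa$. Since $h(C^*)>0$, the only combinations of $s$ and $h$ that vanish at $C^*$ are the multiples of $s+\kappa h$. □

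**Corollary 3.3.** *Every extreme ray of $MET_{k+1}$ yields a facet $s_\mu+\kappa h\ge0$ of $QP^{3k+5}$, and different rays yield different facets.*

*Proof.* Take the $k$-tree of Section 3.2 with $b=k+2$ and $n=2k+2$. Every node $v$ has a non-neighbour $u$. By Lemma 2.1, the complements of $U+u$ and $U+u+v$ are tight sets of size at most $b-1$ that differ only in $v$. So the facet $s_\mu\ge0$ is $b$-strong, and Theorem 3.3 applies. The coefficients of the edges within $X$ determine $\kappa$, and the remaining ones then determine $\mu$. □

By the affine equivalence of De Simone [1990], these are also facets of the cut polytope of $K_{3k+6}$.

## 4. Normal cones of the b-clique polytope

Corollary 3.1 requires $k\le b-2$, whereas Theorem 3.1 allows $k$ to grow while $b$ stays fixed. We now show that three repeated colours suffice to produce arbitrary cones.

Let $D$ be a pointed rational polyhedral cone. Passing to slack variables, we may assume that $D$ is the set of nonnegative solutions of a homogeneous system of equations with integer coefficients. Write each equation as an equality between two sums of variables, with repetitions allowed. Introduce a variable $\xi_z$ with $\xi_z+\xi_z=\xi_z$, and a new variable for each partial sum. An equality of two variables can then be written as $\xi_i+\xi_z=\xi_l$. Finally, add up all variables in the same way. Up to linear isomorphism, we obtain
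$$D=\{\xi\in\mathbb R^m_{\ge0}\ :\ \xi_i+\xi_j=\xi_l\ \text{ for all }(i,j,l)\in\mathcal A\},\quad\text{with }\xi_i\le\xi_m\text{ on }D\text{ for all } i. \tag{7}$$

We first encode $D$ by points in the plane. This is a construction of von Staudt type, and it is a variant of the universality theorem of Brandt *et al.* [2018] for tropical line arrangements.

A *configuration* is a family of points $z_a=(u_a,v_a)\in\mathbb R^2$ indexed by a finite set $J$. A *comparison* is an inequality $\ell(z_a)\le\ell(z_{a'})$, where $\ell$ is one of the three forms $u$, $v$ and $u+v$. Given configurations $z(\xi)$, $\xi\in D$, we call a comparison *uniform* if all of them satisfy it.

**Lemma 4.1.** *For $D$ as in (7), there are a set $J$ of size $O(m^6)$, two elements $o,\infty\in J$ and an injective linear map $\xi\mapsto z(\xi)$ with the following properties.*

(i) *On $D$, we have $z_o=0$, and $0\le u_a\le u_\infty$ and $0\le v_a\le v_\infty$ for all $a\in J$.*

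(ii) *Of any two opposite comparisons, at least one is uniform.*

(iii) *Every configuration with $z_o=0$ that satisfies all uniform comparisons equals $z(\xi)$ for some $\xi\in D$.*

*Proof.* Put $\gamma_i=3m^3+2mi^2+i$ and $t=12m^3$. Then $3m^3<\gamma_i\le6m^3$. The sum $\gamma_i+\gamma_j$ determines $i+j$ (by reduction modulo $2m$) and then $i^2+j^2$. Hence the numbers $\gamma_i$ and $\gamma_i+\gamma_j$, $i\le j$, are pairwise distinct. With $L=\xi_m$ and $\zeta_i=\gamma_iL+\xi_i$, let $z(\xi)$ consist of

- the *grid points* $(gL,g'L)$ for all integers $0\le g,g'\le t$, among them $z_o=(0,0)$ and $z_\infty=(tL,tL)$;
- the *axis points* $(\zeta_i,0)$ and $(0,\zeta_i)$ for $1\le i\le m$;
- the *sum points* $(\zeta_i,\zeta_j)$ and $(\zeta_l,(\gamma_i+\gamma_j-\gamma_l)L)$ for $(i,j,l)\in\mathcal A$.

Injectivity and (i) are clear.

On $D$, the value of any of the three forms at any of these points is an integer multiple of $L$, or $\gamma_iL+\xi_i$, or $(\gamma_i+\gamma_j)L+\xi_i+\xi_j$ with $(i,j,l)\in\mathcal A$. Each value thus has the shape $gL+\eta$ with an integer $g$ and $0\le\eta\le L$. Two values with different $g$ are ordered according to $g$. If two values have the same $g$, then they coincide on $D$ or one of them has $\eta=0$. This proves (ii).

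For (iii), let $z'$ be a configuration as described. Every equation $\ell(z_a)=\ell(z_{a'})$ that holds throughout $D$ holds for $z'$. Using $u$ and $v$, we see that the grid points of $z'$ have the form $(\alpha_g,\beta_{g'})$ with $\alpha_0=\beta_0=0$. Using $u+v$, we get $\beta_g=\alpha_g$ and $\alpha_{g+1}=\alpha_g+\alpha_1$. So the grid points are $(gL',g'L')$ with $L'=\alpha_1$.

Likewise, the axis points of $z'$ have the form $(\zeta_i',0)$ and $(0,\zeta'_i)$. Put $\xi_i'=\zeta'_i-\gamma_iL'$. Comparison with the grid gives $\xi'_i\ge0$ and $\xi'_m=L'$. Each coordinate of a sum point equals the corresponding coordinate of an axis point or a grid point, so $z'=z(\xi')$. Finally, the two sum points of $(i,j,l)$ agree in $u+v$, which says that $\xi'_i+\xi'_j=\xi'_l$. Hence $\xi'\in D$. □

**Theorem 4.1.** *Let $b\ge4$, and let $D$ be a pointed rational polyhedral cone. Then there are an integer $n$ and a face $F$ of $CP_b^n$ such that $N(F)$ is linearly isomorphic to $D$. All facets containing $F$ are given by $k$-tree inequalities with nonnegative edge coefficients. If $D$ has the form (7), one can take $n=b+O(m^6)$.*

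*Proof.* Take $J$ and $z(\xi)$ from Lemma 4.1. Let $R=\{1,2,3\}$, and let $I$ consist of $R$ and two further colours $a^+,a^-$ for each $a\in J$. Put $k=|I|-1$ and $n=b+k$. Since $b-1\ge3$, we can attach $b-1$ nodes to $K_{k+1}$ so as to obtain a $k$-tree on $n$ nodes whose set of repeated colours is $R$. By Theorem 3.1, it suffices to find a face of $M(I,R)$ that consists of nonnegative vectors and is isomorphic to $D$.

For $p\notin R$, write $\varphi(p)=(\mu_{1p},\mu_{2p},\mu_{3p})$. With a configuration $z$ we associate the vector $\mu[z]$ given by
$$\varphi(a^+)=(0,\ u_a,\ u_a+v_a),\qquad\varphi(a^-)=(u_a+v_a,\ v_a,\ 0), \tag{8}$$
$$\mu_{12}=u_\infty,\qquad\mu_{23}=v_\infty,\qquad\mu_{13}=u_\infty+v_\infty, \tag{9}$$
$$\mu_{pq}=\min_{r\in R}\,(\varphi_r(p)+\varphi_r(q))\qquad(p,q\notin R). \tag{10}$$

Let $\xi\in D$. By Lemma 4.1(i), the vector $\mu[z(\xi)]$ is nonnegative, is a semimetric on $R$, and satisfies $|\varphi_r(p)-\varphi_{r'}(p)|\le\mu_{rr'}$. Together with (10), this shows that $\mu[z(\xi)]\in M(I,R)$.

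Next we show that each minimum in (10) is attained by one index $r$ throughout $D$. For two colours with sign $+$ this index is $1$, and for two colours with sign $-$ it is $3$. For the remaining pairs, consider
$$w(a,a'):=\varphi(a^+)+\varphi(a'^-)=(u_{a'}+v_{a'},\ u_a+v_{a'},\ u_a+v_a).$$
The differences $w_2-w_1$, $w_3-w_2$ and $w_3-w_1$ equal $\ell(z_a)-\ell(z_{a'})$ for $\ell=u$, $v$ and $u+v$, respectively. By Lemma 4.1(ii), one ordering of $w_1,w_2,w_3$ is valid on all of $D$. Consequently, $\xi\mapsto\mu[z(\xi)]$ is linear on $D$. It is also injective. Denote its image by $D'$.

Let $\Phi$ be the face of $M(I,R)$ obtained by imposing equality in all those constraints (4), (5) that are tight on the whole of $D'$. Then $D'\subseteq\Phi$. It remains to show that every $\nu\in\Phi$ lies in $D'$.

The equations defining $\Phi$ give $\nu_{1a^+}=\nu_{3a^-}=0$, and $\nu_{a^+a^-}=\nu_{ra^+}+\nu_{ra^-}$ for all three $r$. So $\nu$ satisfies (8) for some configuration $z'$. The equations $\nu_{ro^+}=0$ give $z'_o=0$. The equations $\nu_{r'\infty^+}=\nu_{rr'}+\nu_{r\infty^+}$ for $r<r'$ give (9). Moreover:

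(∗) If $r$ attains the minimum in (10) throughout $D$, then $\nu_{pq}=\nu_{rp}+\nu_{rq}$. By (5), $r$ therefore attains this minimum for $z'$ as well.

In particular, $\nu=\mu[z']$.

We finally check that $z'$ satisfies every uniform comparison. Such a comparison reads $w_r\le w_{r'}$ for some $w=w(a,a')$ and $r\neq r'$. Let $r''$ be the third index.

If $w_r\le w_{r''}$ throughout $D$, then $w_r$ is a smallest coordinate throughout $D$. By (∗), it is a smallest coordinate for $z'$.

Otherwise $w_{r''}\le w_r$ throughout $D$, and $w_{r'}$ is a largest coordinate throughout $D$. For every configuration, $w(a,a')+w(a',a)$ is a multiple of $(1,1,1)$. So the largest coordinates of $w(a,a')$ sit at the positions of the smallest coordinates of $w(a',a)$. Applying (∗) to $w(a',a)$, we see that $w_{r'}$ is a largest coordinate for $z'$.

In both cases the comparison holds for $z'$. Lemma 4.1(iii) now yields $z'=z(\xi)$ with $\xi\in D$, and so $\nu\in D'$. □

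If we take for $D$ the dual of the cone over a rational polytope $P$, the faces of $CP_b^n$ containing $F$ form a lattice isomorphic to the face lattice of $P$. The theorem also shows that small cliques do not guarantee small coefficients.

**Corollary 4.1.** *Fix $b\ge4$. For infinitely many $n$, the polytope $CP_b^n$ has a facet with nonnegative edge coefficients such that every integral inequality defining it has a coefficient of size $2^{\Omega(n^{1/6})}$.*

*Proof.* Apply the construction to the ray $D$ given by $\xi_i+\xi_i=\xi_{i+1}$, $1\le i<m$. Then $F$ is a facet. By (8), its edge coefficients include $\gamma_1L+\xi_1$ and $L=2^{m-1}\xi_1$. If both are integers, then $\xi_1$ is a positive integer and $L\ge2^{m-1}$. □

## 5. Separation

The separation problem for tree inequalities is NP-hard (Hunting [1998]), and this is the case $k=1$ of our class. Once the colour classes are chosen, however, all $k$-trees and all multipliers can be handled together. The extreme rays need not be listed.

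**Proposition 5.1.** *Let a rational point $(x,y)$ and a partition $(W_p)_{p\in I}$ of some $b+k$ nodes into $k+1$ nonempty classes be given. In polynomial time, one can either find an inequality that is valid for $CP_b^n$ and violated by $(x,y)$, or conclude that $(x,y)$ satisfies all valid inequalities (2) of all $k$-trees with these colour classes.*

*Proof.* For a spanning tree $T$ of the complete bipartite graph between $W_p$ and $W_q$, we have
$$s_T(x,y)=\sum_{e=\{i,j\}\in E(T)}(x_i+x_j-y_e)-\sum_{i\in W_p\cup W_q}x_i .$$
The smallest such value $\sigma_{pq}$ is therefore found by a minimum spanning tree computation. Decide by linear programming whether some $\mu\in M(I,R)$ has $\sum\mu_{pq}\sigma_{pq}<0$.

If so, $\mu$ and the minimum spanning trees give a violated inequality, which is valid by Lemma 3.1. If not, consider any $k$-tree with the given classes and any $\mu\in M(I,R)$. We have $s_{pq}(x,y)\ge\sigma_{pq}$, with equality when $p,q\notin R$, and $\mu_{pq}\ge0$ for all other pairs. Hence $s_\mu(x,y)\ge\sum\mu_{pq}\sigma_{pq}\ge0$. □

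When all colours are repeated, this test is a flow problem on the colours. Regard each positive $\sigma_{pq}$ as a capacity, and each negative one as a demand of size $-\sigma_{pq}$. By the theorem of Iri [1971] and Onaga and Kakusho [1971], we have $\sum\mu_{pq}\sigma_{pq}\ge0$ for all semimetrics $\mu$ if and only if a fractional multicommodity flow meets the demands within the capacities.

Inequalities found in this way can be dualized in the Lagrangian scheme of Hunting *et al.* [1998]. We have not tested their computational value.
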